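\documentclass[aps,pre]{revtex4-1}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dtv}{d_{\rm TV}}

\begin{document}
\title{Optimal truncation of the noncrossing partition transform on Erd\H{o}s-R\'enyi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The moments of the Adjacency random matrix model on Erd\H{o}s-R\'enyi graphs with average degree $t$ are generated by a set of irreducible partitions. Keeping those with at most $J$ blocks gives an algebraic approximation. It contains the first $J$ terms of Pernici's $\frac1s$-expansion, and for $J=1$ it is the effective medium approximation. We determine how far raising $J$ can improve it, in the limit $t\to\infty$.

For $J/t\to\alpha<\alpha_c=0.707\ldots$ the approximation is a probability distribution. Its total variation distance from the spectral distribution is $e^{-tI(\alpha)+o(t)}$, with an explicit function $I$. For fixed $\epsilon>0$, large $t$ and every $J\ge(\alpha_c+\epsilon)t$, no probability distribution has its moments. The smallest possible error is $(e/4)^{t+o(t)}$, attained at $J=\lfloor(1-\log2)t\rfloor$.

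\vskip 0.3cm
Keywords: random matrix theory, random trees, noncrossing partitions, free cumulants, optimal truncation
\end{abstract}
\maketitle

\section{Introduction}

No closed form is known for the spectral distribution of the Adjacency matrix of an Erd\H{o}s-R\'enyi (ER) graph with fixed average degree $t$. Its moments satisfy recursion relations \cite{bau,khor}, and its resolvent is determined by a distributional equation \cite{BL}. It has unbounded support and a dense set of atoms \cite{bau,salez}. One therefore looks for approximations valid at large $t$.

An expansion in $1/t$ has been introduced in \cite{RB}, and the effective medium (EM) approximation in \cite{SC}. In \cite{enr} the first corrections to the semicircle law have been derived rigorously, in the sense of convergence of each fixed moment. In \cite{HP} this has been extended to order $t^{-5}$. For degrees growing as a power of the size of the graph, corrections of fixed order to the equation for the resolvent are used in \cite{LS,HLY}. In \cite{AB} it has been proven that the absolutely continuous part of the spectral distribution has mass tending to $1$ as $t\to\infty$.

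In \cite{pernici} Pernici has defined a flow, with parameter $s$, joining the generating function (g.f.) of the moments at $s=1$ to the EM approximation at $s=\infty$. The first $J$ terms of its $\frac1s$-expansion are determined by the irreducible partitions with at most $J$ blocks. He computes four terms and expects the approximation to improve with the order. His first open problem is to study the corresponding approximations of the spectral distribution. Truncations of the g.f.\ of the irreducible partitions are also considered in \cite{CP}.

We study the approximation obtained by keeping exactly these irreducible partitions in the noncrossing partition transform (NCPT). It is algebraic and has the correct first $J$ terms in $\frac1s$. We let $t\to\infty$ and allow $J$ to depend on $t$ in any way.

We find two thresholds, $\alpha_*=1-\log2$ and $\alpha_c=0.707\ldots$. For $J/t\to\alpha<\alpha_c$ the approximation is a probability distribution, with total variation error $e^{-tI(\alpha)+o(t)}$ (Theorem 4). The function $I$ increases up to $\alpha_*$ and then decreases to zero at $\alpha_c$. For $\liminf J/t>\alpha_c$ the approximation is not a probability distribution (Theorem 3). Hence the best error that any order can give is
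\begin{equation}
(e/4)^{t+o(t)} .
\nonumber
\end{equation}
To our knowledge no approximation of this spectral distribution by an algebraic density was known to be exponentially accurate in total variation. On compact subintervals of the band, the plain partial sum of the $\frac1s$-expansion at order $\alpha_*t$ has error at most $(e/4)^{t+o(t)}$ as well (Corollary 2). We do not claim that this last bound is sharp.

The exponent $2\log2-1$ is the large deviation cost of a vertex of degree $2t$. For the same reason it governs the appearance of outliers when $t$ is logarithmic in the size of the graph \cite{ADK,TY}. The main work here is to show that no larger error arises anywhere on the real axis, band edges included, and that higher orders cannot remove this one.

In Section II we define the approximations and the function $I$.

In Section III we enumerate, to exponential order, the irreducible partitions with a number of blocks proportional to $t$.

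In Section IV we compare the exact and the approximate resolvent up to the real axis.

In Section V we show that positivity is lost beyond $\alpha_c$.

In Section VI we determine the error.

In Appendix A we illustrate the equations at low orders.

\section{Truncated noncrossing partition transform}

Limits are taken for $t\to\infty$ along any sequence, and $c,C$ denote positive constants independent of $t$. The resolvent of a measure $\nu$ is $G_\nu(z)=\int(z-\lambda)^{-1}d\nu(\lambda)$. We write $\dtv(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

\subsection{The approximations}

Let $A$ be the Adjacency matrix, and let $\mu$ be the spectral distribution of $A/\sqrt t$ in the limit of large graphs. We use two known descriptions of $\mu$.

The first one \cite{BL,BLS} uses the Galton-Watson tree with Poisson$(t)$ offspring. Let $g_v(z)$ be the diagonal entry at $v$ of $(z-A/\sqrt t)^{-1}$, on the subtree of descendants of $v$. It is almost surely the resolvent of a probability measure. At the root one has
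\begin{equation}
G_\mu=\E g,\qquad g=\Big(z-\frac1t\sum_{i=1}^Ng_i\Big)^{-1},
\label{rde}
\end{equation}
where $N$ is Poisson$(t)$ and the $g_i$ are copies of $g$, all independent.

The second one \cite{bau,pernici} uses closed walks. A closed walk of length $2n$ on a tree defines a partition of its steps, with one block for each edge. Let $W_{n,j}$ be the number of such partitions with $j$ blocks. It is also the number of such walks with $j$ edges, up to relabeling of the vertices. It vanishes for $j>n$, and $W_{n,n}$ is the Catalan number. A partition is irreducible if the graph which joins its crossing blocks is connected. Let $a_{n,j}\le W_{n,j}$ count the irreducible ones, and set
\begin{equation}
f(x,t)=1+\sum_{n,j\ge1}W_{n,j}t^jx^{2n},\qquad a_{(j)}(x)=\sum_{n\ge1}a_{n,j}x^{2n}.
\nonumber
\end{equation}
Then $f(x/\sqrt t,t)$ is the g.f.\ of the moments of $\mu$, and it satisfies the NCPT \cite{beiss,speich,pernici}
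\begin{equation}
f=1+\sum_{j\ge1}t^ja_{(j)}(xf).
\label{ncpt}
\end{equation}
One has $a_{(1)}=x^2/(1-x^2)$. For $j\ge2$ one has $a_{n,j}=0$ unless $n\ge2j$ (Observation 3 of \cite{pernici}). All the $a_{(j)}$ are rational, see \cite{pernici} or Lemma 4 below.

The flow of \cite{pernici} is the solution $\psi=\sum_{i\ge0}\sigma^i\psi_i(x,t)$, where $\sigma=1/s$, of
\begin{equation}
\psi=1+\sum_{j\ge1}\sigma^{j-1}t^ja_{(j)}(x\psi).
\label{flow}
\end{equation}
Dropping the terms with $j>J$ leaves $\psi_0,\dots,\psi_{J-1}$ unchanged. At $s=1$ it gives the algebraic equation
\begin{equation}
f_J=1+\sum_{j=1}^Jt^ja_{(j)}(xf_J).
\label{trunc}
\end{equation}
We say that {\it $\nu_J$ exists} if $f_J(x/\sqrt t,t)$ is the g.f.\ of the moments of a probability measure $\nu_J$. Since $f_J$ has a positive radius of convergence, $\nu_J$ is then unique and compactly supported. The EM approximation is $\nu_1$.

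The even moments given by Eq.~(\ref{trunc}) increase with $J$, and they lie between the Catalan numbers and the moments of $\mu$. Therefore $\mu$ tends weakly to the semicircle law, and so do the $\nu_J$ which exist, uniformly in $J$.

In rescaled variables we write
\begin{equation}
T_j(w)=\sum_na_{n,j}t^{j-n}w^n,\qquad B_J(w)=\sum_{j\le J}T_j(w)-w,\qquad \kappa_n=\sum_ja_{n,j}t^{j-n}.
\nonumber
\end{equation}
Here $\kappa_n$ is the free cumulant of $\mu$ of order $2n$. The series $B_J$ has nonnegative coefficients, and Eq.~(\ref{trunc}) says that $y=G_{\nu_J}(z)$ solves $zy=1+y^2+B_J(y^2)$.

\subsection{The rate function}

For $0<\alpha<1$ define
\begin{equation}
p(v)=e^v-1-v,\qquad S(\alpha,\beta)=\alpha+\alpha\log\frac{p(\beta)}\alpha-\beta,\qquad I(\alpha)=-\max_{\beta>0}S(\alpha,\beta).
\label{rate}
\end{equation}
The ratio $p(\beta)/p'(\beta)=1-\beta/(e^\beta-1)$ increases from $0$ to $1$. So the maximum is attained at a unique point $u$, and
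\begin{equation}
\alpha=1-\frac u{e^u-1},\qquad I(\alpha)=u-\alpha-\alpha\log(e^u-1),\qquad I'(\alpha)=-\log(e^u-1).
\nonumber
\end{equation}
Thus $I$ is strictly concave, with limits $I(0)=0$ and $I(1)=-1$. Its maximum corresponds to $u=\log2$:
\begin{equation}
\alpha_*=1-\log2=p(\log2),\qquad \gamma=I(\alpha_*)=2\log2-1 .
\nonumber
\end{equation}
Let $\alpha_c=0.707\ldots$ be the zero of $I$ in $(\alpha_*,1)$, and let $J_*=\lfloor\alpha_*t\rfloor$.

\subsection{Perturbations of the semicircle law}

The next lemma is a form of the superconvergence argument of \cite{BV}. We prove it because we need the estimates near the edges.

\vspace{2mm}
{\bf Lemma 1.} {\it Fix $c>0$. Let $B$ be analytic in $|w|<1+c$ with real coefficients, $B(0)=0$ and $\sup|B|\to0$. Put
\begin{equation}
K(y)=y+\frac{1+B(y^2)}y .
\nonumber
\end{equation}
For large $t$, $K$ is the inverse of the resolvent of a probability measure $\nu[B]$. This resolvent maps the upper half-plane onto
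\begin{equation}
\Delta=\{xe^{-i\vartheta}:\ 0<\vartheta<\pi,\ 0<x<\varrho(\vartheta)\},
\nonumber
\end{equation}
where $\varrho\to1$ in $C^1$. The measure is absolutely continuous, with density $\pi^{-1}\varrho(\vartheta)\sin\vartheta$ at $\lambda(\vartheta)=K(\varrho(\vartheta)e^{-i\vartheta})$ and zero elsewhere. Moreover}
\begin{equation}
|\lambda(\vartheta)|\le2+o(1),\qquad|\lambda'(\vartheta)|\le C\sin\vartheta,\qquad |K'(m)|\ge|\im m|/C\quad(m\in\Delta).
\label{edge}
\end{equation}

Write $Q(y)=B(y^2)/y$. Then
\begin{equation}
\im K(y)=\im y\,\Big(1-|y|^{-2}+\int_0^1\re Q'(\re y+ix\im y)\,dx\Big).
\label{imK}
\end{equation}
The integral is $o(1)$ in $C^1$ on a fixed disc of radius larger than $1$. In this disc the bracket therefore has exactly one zero on each ray, which defines $\varrho$.

The function $K$ sends $\Delta$ into the upper half-plane and $\partial\Delta$ into $\mathbb R\cup\{\infty\}$, so it is a proper map. It has degree one, because large values are taken only once, near $y=0$. Its inverse is bounded, has negative imaginary part and behaves as $1/z$ at infinity, so it is the resolvent of a probability measure. Since $\Delta$ is a Jordan domain, the inverse extends to a homeomorphism of the boundaries, and Stieltjes inversion gives the density.

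The first bound in Eq.~(\ref{edge}) is now clear. On the real axis the bracket in Eq.~(\ref{imK}) equals $K'$. So $K'$ vanishes at both ends of the arc, which gives the second bound. The third follows from $K'(m)=1-m^{-2}+o(1)$ away from $\pm1$, and from $\im K'(m)=-\im m^{-2}+o(|\im m|)$ near $\pm1$.

\section{Enumeration of irreducible partitions with many blocks}

\subsection{A bound on the number of closed walks}

As in \cite{FK} we mark some steps of the walk. We bound the number of choices for the other steps with an operator norm.

\vspace{2mm}
{\bf Lemma 2.} {\it For all $n\ge j\ge1$ one has $W_{n,j}\le\binom{2n}{2j}4^jj^{n-j}$. In particular}
\begin{equation}
\int\lambda^{2n}d\mu\le\big(2+\sqrt{n/t}\big)^{2n}.
\label{mom}
\end{equation}

Consider the complete graph on $\{1,\dots,V\}$. Take an orthonormal basis $|F,v\rangle$, where $F$ is a subtree with at most $j$ edges containing the vertices $1$ and $v$. Define
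\begin{equation}
P|F,v\rangle=\sum_{v'\notin F}|F+vv',v'\rangle,\qquad D|F,v\rangle=\sum_{v':\,vv'\in F}|F,v'\rangle,
\nonumber
\end{equation}
with $P|F,v\rangle=0$ if $F$ has $j$ edges. Since $(F+vv',v')$ determines $(F,v)$, one has $\|P\|\le\sqrt V$. The spectrum of $F$ is symmetric and the sum of its squares is at most $2j$, so $\|D\|\le\sqrt j$.

Take a closed walk from $1$ of length $2n$ covering a tree with $j$ edges. At each time let $F$ consist of the vertex $1$ and the edges traversed both earlier and later. The first traversal of an edge is then a transition of $P$, the last one is a transition of $P^*$, and the others are transitions of $D$. At most $\binom{2n}{2j}4^j$ words in $P,P^*,D$ occur. The walks with a given word are at most as many as its diagonal entry at $|\{1\},1\rangle$, which is at most $V^jj^{n-j}$. The total number of these walks is $(V-1)\cdots(V-j)W_{n,j}$, and $V\to\infty$ gives the bound. Eq.~(\ref{mom}) follows from $j\le n$ and the binomial theorem.

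\vspace{2mm}
For every $\epsilon>0$ one has $\binom{2n}{2j}\le(1+\epsilon)^{2n}\epsilon^{-2j}$. Hence, for fixed $\alpha_1,w>0$ with $\alpha_1w<1$, Lemma 2 gives a constant $\beta_1$ such that, for large $t$,
\begin{equation}
\sum_{j\le\alpha_1t}\ \sum_{n\ge\beta_1t}a_{n,j}t^{j-n}w^n\le e^{-t}.
\label{tail}
\end{equation}

\subsection{A finite system for the free cumulants}

We use the mean $y=\E g$ as the independent variable, in place of $z$. Put
\begin{equation}
w=y^2,\qquad b=zy-1-w,\qquad g=y(1+\xi),\qquad U=\frac wt\sum_{i=1}^N(1+\xi_i)-w-b .
\label{U}
\end{equation}
Then $\E\xi=0$ and $\E U=-b$. Eq.~(\ref{rde}) becomes $\xi=U/(1-U)$, so that formally
\begin{equation}
\xi^l=\sum_{k\ge1}\binom{k-1}{l-1}U^k .
\label{xil}
\end{equation}
For $X\in\mathbb C^n$ define the polynomials $\phi_k(w,X)$ and the map $\Phi=(\Phi_1,\dots,\Phi_n)$ by
\begin{eqnarray}
\sum_{k\ge0}\phi_k\frac{\theta^k}{k!}&=&\exp\Big(-\theta X_1+t\,p(\theta w/t)+te^{\theta w/t}\sum_{l=2}^nX_l\frac{(\theta w/t)^l}{l!}\Big),\label{phik}\\
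\Phi_l(w,X)&=&\sum_{k=2}^n\binom{k-1}{l-1}\phi_k(w,X).\nonumber
\end{eqnarray}
Whenever the $\xi_i$ in the definition of $U$ are independent copies of a centered variable $\xi$, the compound Poisson formula gives
\begin{equation}
\E U^k=\phi_k(w,X)\quad(k\le n),\qquad X=(b,\E\xi^2,\dots,\E\xi^n).
\label{EU}
\end{equation}
So $X=\Phi(w,X)$ is the average of Eq.~(\ref{xil}), cut at $k=n$.

\vspace{2mm}
{\bf Lemma 3.} {\it Let $n/t\to\beta\in(0,\infty)$ and put $L(\beta)=\inf_{v>0}\frac\beta{ev}e^{p(v)/\beta}$. Fix $R>0$ and $q<1$ with $RL(\beta)<q$. Let $\Lambda=q/(1-q)$ and $\|X\|=\max_l|X_l|/\Lambda^l$. For large $t$ and $|w|\le R$, $\Phi(w,\cdot)$ maps the ball $\|X\|\le t^{-1/4}$ into itself, with Lipschitz constant at most $\frac12$. Its fixed point $X^*(w)$ is analytic with real coefficients, has norm $O(t^{-1/2})$, and}
\begin{equation}
X_1^*(w)=\sum_{k=2}^n\kappa_kw^k\quad\bmod w^{n+1}.
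\label{taylor}
\end{equation}

Choose $v_0$ with $\frac{R\beta}{ev_0}e^{p(v_0)/\beta}<q$, and let $\|X\|\le2t^{-1/4}$. For $0<v\le v_0$, Cauchy's estimate on the circle $|\theta|=vt/R$ gives
\begin{equation}
|\phi_k|\le k!\Big(\frac R{vt}\Big)^k\exp\big(tp(v)+Cvt^{3/4}\big).
\nonumber
\end{equation}
First take $v=v_0k/n$. Convexity gives $p(v)\le p(v_0)k/n$, and $k!\le e\sqrt k(k/e)^k$. Therefore $|\phi_k|\le Ce^{-ck}q^k$ for all $k\le n$. Next take $v=t^{-3/4}$, which gives $|\phi_k|\le Ck!(Rt^{-1/4})^k$.

Using the first bound for $k>\log^2t$ and the second for the other $k$, we get $|\phi_k|\le Ct^{-1/2}q^k$ for $2\le k\le n$. Since $\sum_k\binom{k-1}{l-1}q^k=\Lambda^l$, it follows that $\|\Phi\|\le Ct^{-1/2}$. By Cauchy's estimate the derivative of $\Phi$ in $X$ has norm $O(t^{-1/4})$ on the smaller ball. The fixed point is then the uniform limit of the iterates of $0$, which are real polynomials in $w$ vanishing at $w=0$. In particular it does not depend on $R$ and $q$.

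To prove Eq.~(\ref{taylor}), regard $g$ as a formal series in $1/z$, whose coefficients count closed walks and have all moments finite. Invert the series $y=\E g$. Then $\xi$ and $U$ are formal series in $w$ without constant term, and $b=\sum_{k\ge2}\kappa_kw^k$ by Eq.~(\ref{ncpt}). By Eqs.~(\ref{xil}, \ref{EU}) the vector $X$ satisfies $X=\Phi(w,X)$ modulo $w^{n+1}$. Since $\Phi(0,X)$ has no constant or linear terms, this equation determines the coefficients of $X$ recursively up to order $n$. They are therefore those of $X^*$.

\vspace{2mm}
Let $B_*$ be the function $X_1^*$ for $n=n_*=\lfloor t\log2\rfloor$. The choice $v=\log2$ gives
\begin{equation}
L(\log2)\le e^{-\gamma/\log2}<0.6 .
\label{Lstar}
\end{equation}
So $B_*$ is defined, and is $O(t^{-1/2})$, on $|w|\le\frac32$.

\subsection{Growth of the terms}

{\bf Theorem 1.} {\it (a) If $j/t\to\alpha>0$, and $w>0$ is fixed with $\alpha w<1$, then
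\begin{equation}
\frac1t\log T_j(w)\to\alpha\log w-\frac{I(\alpha w)}w .
\label{growth}
\end{equation}
(b) If $J/t\to\alpha\in(0,\alpha_c)$ and $0<\Gamma<I(\alpha)$, there is $c>0$ such that $|B_J-B_*|\le e^{-\Gamma t}$ on $|w|\le1+c$ for large $t$.}
\vspace{2mm}

The value of $T_j(w)$ at degree $t$ is $w^j$ times the value of $T_j(1)$ at degree $t/w$. So in (a) we may take $w=1$.

Let $n/t\to\beta>0$ and $J/t\to\alpha>0$. Apply Lemma 3 at the average degree $\tau=\alpha t/p(\beta)$, and take $v=\beta$ in the infimum defining $L$. Cauchy's estimate for the coefficient of $w^n$ gives
\begin{equation}
\sum_ja_{n,j}\tau^j\le\Big(\frac n{e\beta}\Big)^ne^{\tau p(\beta)+o(t)},
\nonumber
\end{equation}
that is
\begin{equation}
\sum_ja_{n,j}t^{j-n}\Big(\frac{p(\beta)}\alpha\Big)^{J-j}\le e^{tS(\alpha,\beta)+o(t)}\le e^{-tI(\alpha)+o(t)}.
\label{tilt}
\end{equation}
By Eq.~(\ref{tail}) only the $O(t)$ values $j\le n\le\beta_1t$ matter in $T_j(1)$. Applying Eq.~(\ref{tilt}) to the largest of these terms, along subsequences, gives the upper bound in (a).

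For the lower bound we use walks on stars. A set partition of $\{1,\dots,n\}$ gives a walk of $n$ excursions from the center, with one edge for each block. This walk is irreducible if the set partition is.

The number of set partitions of $\{1,\dots,n\}$ into $j-1$ blocks, none of them a singleton, is $\frac{n!}{(j-1)!}[v^n]p(v)^{j-1}$. Let $u$ be the maximizer in Eq.~(\ref{rate}). The law with weights $u^k/(k!\,p(u))$, $k\ge2$, has mean $u/\alpha$. By Chebyshev's inequality, a sum of $j-1$ independent variables with this law takes some value $n=ut+o(t)$ with probability at least $1/t$. For this $n$ the number of partitions is at least
\begin{equation}
\frac{n!\,p(u)^{j-1}}{(j-1)!\,u^n\,t}=t^{n-j}e^{-tI(\alpha)+o(t)}.
\nonumber
\end{equation}

Put $\ell=\lceil\sqrt n\rceil$, and call a block short if its largest and smallest elements differ by less than $\ell$. In a uniformly chosen such partition, given the block sizes, each block is a uniform subset with at least two elements. It is short with probability at most $2\ell/(n-1)$. There are at most $n/2$ blocks, so at least half of the partitions have at most $4\ell$ short blocks.

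To each of these add a new block. Its elements are inserted before $1$, just after each multiple of $\ell$, and just after the first element of each short block. The new block crosses every other block, so the result is irreducible. The construction is injective and adds $O(\sqrt t)$ elements, which changes the weight $t^{j-n}$ by a factor $e^{o(t)}$. This proves (a).

For (b), take first $J=J_*$, and let $\tilde B=\sum_{n=2}^{n_*}\kappa_nw^n$. By Lemma 3 and Cauchy's estimate,
\begin{equation}
|B_*(w)-\tilde B(w)|\le C\Big(\frac{1+c}R\Big)^{n_*}\qquad\text{for }|w|\le1+c<R<1/L(\log2).
\nonumber
\end{equation}
By Eq.~(\ref{Lstar}) this is $o(e^{-\Gamma t})$ for suitable $R$ and small $c$.

The difference $B_{J_*}-\tilde B$ involves the terms with $j\le J_*$, $n>n_*$, and those with $j>J_*$, $n\le n_*$. By Eq.~(\ref{tail}), with $w=2$ and $\alpha_1=\alpha_*$, we may assume $n\le\beta_1t$. In the first group $p(\beta)\ge\alpha_*$. In the second $p(\beta)\le\alpha_*$, and $\beta\ge\alpha_*$ because $n\ge j$. In both groups the factor $(p(\beta)/\alpha_*)^{J_*-j}$ in Eq.~(\ref{tilt}) is at least $1$. These terms therefore sum to at most $(1+c)^{\beta_1t}e^{-\gamma t+o(t)}$, which is $o(e^{-\Gamma t})$ for small $c$.

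For general $J$, $|B_J-B_{J_*}|$ is at most the sum of $T_j(1+c)$ over $j$ between $J$ and $J_*$. Since $I\ge I(\alpha)$ between $\alpha$ and $\alpha_*$, part (a) completes the proof.

\section{The resolvent up to the real axis}

We now show that the exact resolvent nearly solves the finite system. We use a continuity argument, as in the proofs of local semicircle laws \cite{EKYY}. It has to reach an exponentially small distance from the band edges, where a single child with a very large $g_i$ can make $g$ large. Step 3 shows that such events propagate only along short chains.

\vspace{2mm}
{\bf Theorem 2.} {\it Fix $0<\Gamma<\gamma$ and $0<c\le\frac12$. Let $B$ be analytic in $|w|<1+c$ with real coefficients, $B(0)=0$ and $|B-B_*|\le e^{-\Gamma t}$. Then $\dtv(\mu,\nu[B])\le e^{-\Gamma t+o(t)}$.}
\vspace{2mm}

Lemma 1 applies, since $B=O(t^{-1/2})$. Choose $\delta\in(0,\frac12)$ with $(1-\delta)^{-\log2}e^{-\gamma}<e^{-\Gamma}$, and put $M=4/\delta$. We use Lemma 3 with $n=n_*$, $R=\frac32$ and $\Lambda=5M$, so that $q>\max(0.9,1-\delta)$. Fix $\Gamma'\in(\frac34\Gamma,\Gamma)$ and put $\varepsilon=e^{-\Gamma't}$. Consider the connected set
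\begin{equation}
{\cal D}=\{xe^{-i\vartheta}\in\Delta:\ x\ge\tfrac13,\ \sin\vartheta\ge3t\varepsilon^{1/3}\}.
\nonumber
\end{equation}
For $m\in{\cal D}$ let $z=K(m)$ and $\iota=-\im m$, so that $\iota\ge t\varepsilon^{1/3}$. Define
\begin{equation}
\hat g=g\min(1,M/|g|),\qquad y=\E\hat g,
\nonumber
\end{equation}
and call a vertex $v$ {\it large} if $|g_v|>M$. We shall prove that, uniformly on ${\cal D}$, the bounds
\begin{equation}
\PP(|g|>M)\le\varepsilon/\iota,\qquad|y-m|\le t^{-1/3}\iota
\label{hyp}
\end{equation}
imply
\begin{equation}
\PP(|g|\ge M)\le e^{-\Gamma t+o(t)}/\iota,\qquad|y-m|\le e^{-\Gamma t+o(t)}/\iota^2 .
\label{concl}
\end{equation}

Assume Eq.~(\ref{hyp}), so that $\frac14\le|y|\le1+o(1)$. Define $w,b,\xi,U$ by Eq.~(\ref{U}) with $\hat g$ in place of $g$, and $X$ by Eq.~(\ref{EU}). Then $|\xi|\le\Lambda$ and $b=B(m^2)+O(|y-m|)=O(t^{-1/3})$. Let $\Omega$ be the event that the root has no large child and $|U|\le1-\delta$. On $\Omega$,
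\begin{equation}
g=\frac y{1-U},\qquad\frac18\le|g|\le\frac M2,\qquad\xi=\frac U{1-U}.
\label{good}
\end{equation}

{\it Step 1: the moments of $U$.} One has $\E|U|^2=|b|^2+|w|^2\E|1+\xi|^2/t=O(t^{-2/3})$. The probability of a large child is at most $t\varepsilon/\iota\le\iota^2/t^2$. So $\PP(\Omega^c)=O(t^{-2/3})$, and Eq.~(\ref{good}) gives $\E|\xi|^2=O(t^{-2/3})$. Hence $\|X\|=O(t^{-1/3})$, and $X$ lies in the ball of Lemma 3.

For a real variable $Z$ and $v>0$ one has $\E|Z|^n\le n!\,v^{-n}\E(e^{vZ}+e^{-vZ})$. For $Z=N-t$ this bounds the $L^n$ norm of $N/t-1$ by $L(\log2)+o(1)$. If $Z$ is the real or the imaginary part of $\sum_{i\le N}\xi_i$, then
\begin{equation}
\log\E e^{\pm vZ}\le C_v\,t\,\E|\xi|^2=o(t)
\nonumber
\end{equation}
for every fixed $v$, so the $L^n$ norm of $Z$ is $o(t)$. Minkowski's inequality, Eq.~(\ref{Lstar}) and the choice of $\delta$ give
\begin{equation}
\E\Big(\frac{|U|}{1-\delta}\Big)^n\le e^{-\Gamma t},\qquad\PP(\Omega^c)\le t\,\PP(|g|>M)+e^{-\Gamma t}=o(\iota^2).
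\label{Un}
\end{equation}

{\it Step 2: the typical imaginary part.} Let $Y=-\im\hat g$ and $Z=\im z+\frac1t\sum_{i\le N}Y_i$. One has $\E Y=(1+o(1))\iota$, and $0<\im z\le C\iota$ by Eq.~(\ref{imK}). The variance of $Z$ is $\E Y^2/t$. On $\Omega$ one has $Y=|g|^2Z$, so
\begin{equation}
\E Y^2\le M^4\E Z^2+M^2\PP(\Omega^c)\le C\iota^2+M^4\E Y^2/t .
\nonumber
\end{equation}
Thus $\E Y^2=O(\iota^2)$, and $Z\ge\iota/2$ with probability $1-o(1)$. By Eq.~(\ref{good}),
\begin{equation}
\PP(-\im g\ge\iota/128)=1-o(1).
\label{typ}
\end{equation}

{\it Step 3: chains of large vertices.} Let $U_v$ be the variable $U$ formed with the children of $v$. Call $v$ {\it exceptional} if $|U_v|>1-\delta$, or if it has at least two large children, or if none of its children has $-\im g\ge\iota/128$. By Eqs.~(\ref{hyp}, \ref{Un}, \ref{typ}) this has probability at most
\begin{equation}
e^{-\Gamma t}+(t\varepsilon/\iota)^2+e^{-t+o(t)}\le3e^{-\Gamma t},
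\nonumber
\end{equation}
where we used $(t\varepsilon/\iota)^2\le\varepsilon^{4/3}$.

Suppose that $|g_v|\ge M$ and that $v$ is not exceptional. By Eq.~(\ref{good}) it has a large child $v'$, which is unique, and
\begin{equation}
\frac1{g_v}=\frac{1-U_v}y-\frac{g_{v'}-\hat g_{v'}}t .
\nonumber
\end{equation}
Hence $|g_{v'}|\ge t(\delta/2-1/M)=\delta t/4$. If the root $v_0$ has $|g|\ge M$, we obtain in this way a descending path $v_0,v_1,\dots$, which continues until it meets an exceptional vertex.

Suppose that $v_0,\dots,v_\ell$ are not exceptional, with $\ell\ge1$. For any vertex $v$ and any child $v'$, Eq.~(\ref{rde}) gives
\begin{equation}
-\im g_v\ge\frac{|g_v|^2}t(-\im g_{v'}).
\nonumber
\end{equation}
Apply this at $v_1,\dots,v_\ell$, using at $v_\ell$ a child with $-\im g\ge\iota/128$. It gives $-\im g_{v_1}\ge(\delta^2t/16)^\ell\,\iota/128$. On the other hand $-\im g_{v_1}\le t/|g_{v_0}|\le t$.

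Since $\log(1/\iota)=O(t)$, it follows that $\ell=O(t/\log t)$, and then that $t^\ell\le e^{o(t)}/\iota$. So there is an exceptional vertex at depth at most $\ell_0$, where $\ell_0$ is deterministic and $t^{\ell_0}\le e^{o(t)}/\iota$. Being exceptional depends only on the descendants, so the expected number of such vertices is at most $6t^{\ell_0}e^{-\Gamma t}$. This proves the first bound in Eq.~(\ref{concl}).

{\it Step 4: the finite system.} For $1\le l\le n$,
\begin{equation}
\Big|\xi^l-\sum_{k=1}^n\binom{k-1}{l-1}U^k\Big|\le\Lambda^l\Big(2\cdot1_{\Omega^c}+(|U|/q)^n\Big).
\nonumber
\end{equation}
On $\Omega$ this bounds the remainder of the convergent series in Eq.~(\ref{xil}). On $\Omega^c$ it follows from $|\xi|\le\Lambda$ and $|U|^k\le q^k(1+(|U|/q)^n)$.

Taking expectations, and using Eq.~(\ref{Un}) and Step 3, we get $\|X-\Phi(w,X)\|\le e^{-\Gamma t+o(t)}/\iota$. By Lemma 3 the same bound holds for $|b-B_*(w)|$, and hence for
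\begin{equation}
|K(y)-K(m)|=|B(w)-b|/|y| .
\nonumber
\end{equation}
Now $K''$ is bounded near $m$, and $|y-m|=o(\iota)$. So Eq.~(\ref{edge}) gives $|K(y)-K(m)|\ge\iota|y-m|/C$. This proves the second bound in Eq.~(\ref{concl}).

{\it Step 5: continuity.} As functions of $m$, $y$ is continuous, $\PP(|g|>M)$ is lower semicontinuous and $\PP(|g|\ge M)$ is upper semicontinuous. Since $\iota^3\ge t^3\varepsilon$, the bounds in Eq.~(\ref{concl}) are strictly smaller than those in Eq.~(\ref{hyp}). So the subset of ${\cal D}$ on which Eq.~(\ref{hyp}) holds is both closed and open.

This subset contains $m=-i/3$. Indeed there $\im z>2$, so $|g|<\frac12$. Both $y$ and $m$ solve $x=1/(z-x)+O(t^{-1/2})$, the former by Eq.~(\ref{rde}) and a variance bound. Subtraction gives $|y-m|=O(t^{-1/2})$. Therefore Eq.~(\ref{concl}) holds on all of ${\cal D}$.

{\it Step 6: total variation.} Let $\rho$ be the density of $\nu[B]$, and $\rho_{ac}$ that of the absolutely continuous part of $\mu$. One has $-\im G_\mu(z)\ge-\im y$. Let $z$ tend vertically to $\lambda(\vartheta)$. For almost every such point with $\sin\vartheta>3t\varepsilon^{1/3}$, Eq.~(\ref{concl}) gives
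\begin{equation}
\rho-\rho_{ac}\le e^{-\Gamma t+o(t)}/\sin^2\vartheta .
\nonumber
\end{equation}
By Eq.~(\ref{edge}) the integral of $\sin^{-2}\vartheta\,d\lambda$ over these points is $O(t)$, and the other points have $\nu[B]$-mass $O(t^3\varepsilon)$. Both measures have mass one, so
\begin{equation}
\dtv(\mu,\nu[B])=\int(\rho-\rho_{ac})_+\,d\lambda\le e^{-\Gamma't+o(t)}.
\nonumber
\end{equation}
Letting $\Gamma'\to\Gamma$ ends the proof.

\section{Loss of positivity at high orders}

At fixed $t$ each coefficient of $f_J$ is exact for $J$ large enough. If the $\nu_J$ existed for all $J$, they would converge weakly to $\mu$. A lower bound for all orders must therefore deal with $J$ much larger than $t$.

In this section we undo the rescaling by $\sqrt t$ and put
\begin{equation}
H_j(\zeta)=\zeta a_{(j)}(1/\zeta),\qquad H(\zeta)=\zeta+\sum_{j\le J}t^jH_j(\zeta).
\nonumber
\end{equation}
If $\nu_J$ exists, let $F$ be the reciprocal of the resolvent of its dilation by $\sqrt t$. By Eq.~(\ref{trunc}) and analytic continuation, $H(F(z))=z$ for all nonreal $z$. As for any probability measure, $\im F(z)\ge\im z$ in the upper half-plane.

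\subsection{The poles}

Let $\Sigma_J\subset[-\sqrt J,\sqrt J]$ be the set of eigenvalues of the trees with at most $J$ edges. It contains $0$.

\vspace{2mm}
{\bf Lemma 4.} {\it (a) $H_j$ is rational with poles in $\Sigma_j$. If $\zeta$ has distance at least $d$ from $\Sigma_j$, with $0<d\le1$, then $|H_j(\zeta)|\le(C|\zeta|^2/d^2)^j$, with an absolute constant $C$.

(b) Let $J$ be large, $t\ge1$ and $\zeta_0=\sqrt{J-1}$. No other point of $\Sigma_J$ is within $3J^{-2}$ of $\zeta_0$. The principal part of $H$ at $\zeta_0$ is $c_2(\zeta-\zeta_0)^{-2}+c_1(\zeta-\zeta_0)^{-1}$, with $c_2<0$, $c_1$ real and $|c_1|\le2J^{3/2}|c_2|$.}
\vspace{2mm}

At a small average degree $\tau$ the Galton-Watson tree is finite. It equals a given rooted tree ${\cal T}$ with $\ell$ edges with probability $\tau^\ell e^{-(\ell+1)\tau}/|{\rm Aut}\,{\cal T}|$. By Cayley's formula the numbers $1/|{\rm Aut}\,{\cal T}|$ sum to $(\ell+1)^\ell/(\ell+1)!\le e^{\ell}$. Expanding in $\tau$ gives
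\begin{equation}
r(z,\tau)\equiv z^{-1}f(1/z,\tau)=\frac1z+\sum_{j\ge1}\tau^jr_j(z),
\nonumber
\end{equation}
where $r_j$ is a linear combination of root resolvents of trees with at most $j$ edges. The absolute values of its coefficients sum to at most $C^j$.

By Eq.~(\ref{ncpt}), the solution of $r(z,\tau)=1/\zeta$ is $z=\zeta+\sum_j\tau^jH_j(\zeta)$. Solving order by order shows that $H_j$ is rational with poles in $\Sigma_j$.

For the bound, cut $r$ at order $\tau^j$. On the circle $|z-\zeta|=d/2$ one has $|1/z-1/\zeta|\ge d/(3|\zeta|^2)$. The sum of the other terms is smaller than this if $|\tau|\le d^2/(C|\zeta|^2)$, with $C$ large. By Rouch\'e's theorem there is a unique root inside the circle. It is analytic in $\tau$, and Cauchy's estimate gives (a).

For (b), let $x_1\ge x_2\ge\cdots$ be the squares of the positive eigenvalues of a tree with $\ell\le J$ edges. The characteristic polynomial of a tree is its matching polynomial. So $\sum_ix_i=\ell$, and $\sum_{i<k}x_ix_k$ is the number $M_2$ of pairs of disjoint edges. Hence $x_2\le J/2$ and $x_1\le\ell-M_2/\ell$.

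In terms of the numbers $e_v=\deg v-1$, which sum to $\ell-1$, one has $M_2=\sum_{v<v'}e_ve_{v'}$. Thus $M_2\ge\ell-2$ unless the tree is a star. Further, $M_2\ge2(\ell-3)$ unless it is a star or a star with one subdivided edge.

It follows that for large $J$ only three trees have $x_1>J-\frac32$. Two are the stars with $x_1=J$ and $x_1=J-1$. The third is the subdivided star with $J$ edges, for which $x_1^2-Jx_1+J-2=0$, so that $x_1=J-1+(1+o(1))/J$. This proves the separation.

Up to order $\tau^J$, only the star with $J-1$ edges gives a pole of $r$ at $\zeta_0$. So $r$ is the sum of a part $r_{reg}$, regular at $\zeta_0$, and of
\begin{equation}
r_{sing}=\frac{c_0\,\tau^{J-1}(1-J\tau)}{z-\zeta_0},\qquad c_0=\frac1{(J-1)!}.
\nonumber
\end{equation}
Let $z_0=\zeta+\tau H_1(\zeta)+\cdots$ solve $r_{reg}(z_0,\tau)=1/\zeta$. Its coefficients are regular at $\zeta_0$. Since $2(J-1)>J$, first order perturbation is exact modulo $\tau^{J+1}$, and it gives $z=z_0+\zeta^2\,r_{sing}(z_0,\tau)\,\partial_\zeta z_0$. Up to terms regular at $\zeta_0$ we obtain
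\begin{equation}
H(\zeta)=c_0t^{J-1}\zeta^2\Big(\frac{1-Jt}{\zeta-\zeta_0}-\frac{tH_1(\zeta_0)}{(\zeta-\zeta_0)^2}\Big),\qquad H_1(\zeta_0)=\frac{\zeta_0}{J-2}.
\nonumber
\end{equation}
Hence $c_2<0$ and $|c_1/c_2|\le(J(J-2)+2)/\zeta_0\le2J^{3/2}$.

\subsection{Consequences of positivity}

{\bf Lemma 5.} {\it For each $\epsilon>0$ there are $c,C>0$ such that the following holds for large $t$, uniformly in $J$ and $\zeta_0$. Suppose that $\nu_J$ exists and $\zeta_0\ge(1+\epsilon)\sqrt t$, and put $\eta=e^{-c\zeta_0^2}$. There is an analytic function $H_0$ on $|\zeta-\zeta_0|<1$, real on the real axis, with $|H_0|\le C\zeta_0$ and $\re H_0'\ge c$. At the points of this disc with $|\im\zeta|\ge\eta$, $H(\zeta)$ is nonreal and}
\begin{equation}
F(H(\zeta))=\zeta,\qquad|H(\zeta)-H_0(\zeta)|\le\eta .
\nonumber
\end{equation}

Let $\omega=\sqrt t/\zeta_0$, and let $\nu$ be the dilation of $\nu_J$ by $\omega$. Choose $\delta>0$, depending only on $\epsilon$, with $(1-\omega)^2\ge4\delta$. Apply Markov's inequality and Eq.~(\ref{mom}) with $n=\lfloor\delta^2\zeta_0^2\rfloor$. The mass of $\nu$ outside $[-2\omega-2\delta,2\omega+2\delta]$ is then at most $\eta_1^3$, where $\eta_1=e^{-c'\zeta_0^2}$ and $c'>0$.

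Let $G_0$ be the resolvent of the restriction of $\nu$ to this interval. On the disc $|z-1-\omega^2|\le\delta$ it differs by $o(1)$ from the resolvent of the semicircle law of variance $\omega^2$. So on a fixed disc around $1$ the function $1/G_0$ has an inverse $h(\zeta)=\zeta+\omega^2/\zeta+o(1)$, real on the real axis. After shrinking the disc, $\re h'\ge c''>0$, and hence $|\im h|\ge c''|\im\zeta|$.

Let $|\im\zeta|\ge\eta_1$. On the circle $|z-h(\zeta)|=c''\eta_1/2$ one has $|G_0(z)-1/\zeta|\ge\eta_1/C$, while $|G_\nu(z)-G_0(z)|\le C\eta_1^2$. By Rouch\'e's theorem $G_\nu(z)=1/\zeta$ at a point $z$ inside the circle. Then $F(\zeta_0z)=\zeta_0\zeta$, so $H(\zeta_0\zeta)=\zeta_0z$. The lemma follows with $H_0(\zeta)=\zeta_0h(\zeta/\zeta_0)$ and $c<\min(c',c'')$.

\vspace{2mm}
{\bf Theorem 3.} {\it For each $\epsilon>0$ there is $t_0$ such that $\nu_J$ does not exist for any $t\ge t_0$ and $J\ge(\alpha_c+\epsilon)t$.}
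\vspace{2mm}

Suppose that $\nu_J$ exists along such a sequence with $t\to\infty$. Passing to a subsequence, either $J/t\to\alpha\in(\alpha_c,2]$ or $J\ge2t$. In both cases we shall apply Lemma 5 at a point with $J-1\le\zeta_0^2\le2J$.

We first extend the estimate of Lemma 5 across the real axis:
\begin{equation}
|H(\zeta)-H_0(\zeta)|\le\sqrt\eta\qquad\text{if }|\zeta-\zeta_0|\le\tfrac12\text{ and }{\rm dist}(\zeta,\Sigma_J)\ge J^{-2}.
\label{across}
\end{equation}
On the disc of radius $J^{-2}/2$ around $\zeta$, the function $\log|H-H_0|$ is subharmonic, and at most $CJ\log J$ by Lemma 4(a). By Lemma 5 it is at most $\log\eta$ outside a fraction $O(J^2\eta)$ of the area. Since $\eta\le e^{-c(J-1)}$, its average is at most $\frac12\log\eta$. This proves Eq.~(\ref{across}).

Consider the case $J/t\to\alpha\in(\alpha_c,2]$. As $w$ increases to $\min(1,1/\alpha)$, the limit in Eq.~(\ref{growth}) tends to $-I(\alpha)$ if $\alpha<1$, and to $\alpha(1-\log\alpha)$ if $\alpha\ge1$. Both values are positive. Fix $w<\min(1,1/\alpha)$ with $\alpha w>\frac12$ for which that limit is positive, and put $\zeta_0=\sqrt{t/w}$. Then $H(\zeta_0)/\zeta_0\ge T_J(w)\to\infty$. But Eq.~(\ref{across}) gives $H(\zeta_0)=O(\zeta_0)$, a contradiction.

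Consider the case $J\ge2t$, and take $\zeta_0=\sqrt{J-1}$. Let $H_{reg}$ be $H$ minus its principal part at $\zeta_0$. Eq.~(\ref{across}) holds on the circle $|\zeta-\zeta_0|=J^{-2}$. Cauchy's formula then gives $|H_{reg}'-H_0'|\le4J^2\sqrt\eta$ on the disc of half that radius. So $\re H_{reg}'>0$ there, and $\im H_{reg}>0$ on the upper half of that disc.

On the segment $\zeta=\zeta_0+xe^{i\pi/4}$, $0<x\le J^{-2}/2$, Lemma 4(b) now gives
\begin{equation}
\im H(\zeta)\ge\frac{|c_2|}{x^2}-\frac{|c_1|}x\ge\frac{|c_2|}{2x^2}>0 .
\nonumber
\end{equation}
So $F\circ H$ is analytic near the segment. By Lemma 5 it is the identity near the outer end, hence along the whole segment. Then $\im\zeta=\im F(H(\zeta))\ge|c_2|/(2x^2)$, which is false for small $x$.

\section{The error of the approximations}

{\bf Theorem 4.} {\it Let $J\ge1$ and $J/t\to\alpha\in[0,\alpha_c]$. If $\alpha<\alpha_c$, then $\nu_J$ exists for large $t$ and is absolutely continuous. If $\alpha=\alpha_c$, assume that it exists. In both cases}
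\begin{equation}
\dtv(\mu,\nu_J)=e^{-tI(\alpha)+o(t)} .
\nonumber
\end{equation}

For $0<\alpha<\alpha_c$, Theorem 1(b) and Lemma 1 show that $\nu_J=\nu[B_J]$ exists, and Theorem 2 gives the upper bound. For $\alpha=0$, Lemma 1 applies because $|B_J(w)|\le B_{J_*}(|w|)$. At $\alpha=0$ and $\alpha=\alpha_c$ the upper bound is trivial.

In all cases the support of $\nu_J$ lies in $[-2-o(1),2+o(1)]$. For $\alpha<\alpha_c$ this is part of Lemma 1. For $\alpha=\alpha_c$, fix $0<y<1$. Theorem 1 gives $B_J(y^2)\to0$. Put $z=(1+y^2+B_J(y^2))/y$. The increasing map $x\mapsto(1+x^2+B_J(x^2))/z$ fixes $y$, and its iterates from $0$ increase to the sum of the moment series of $G_{\nu_J}(z)$. So this series converges, and the support lies in $[-z,z]$. Now let $y\to1$.

For the lower bound, suppose first that $\alpha\ne\alpha_*$. Let $J_1<J_2$ be the two numbers $J$ and $J_*$. Fix $0<y<1$, and let $G_1,G_2$ be the resolvents of $\nu_{J_1},\nu_{J_2}$ at $z=y+1/y$. Comparison of the moments gives $y\le G_1\le G_2$. For $J_1<j\le J_2$, Eq.~(\ref{trunc}) and the bound on the supports give
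\begin{equation}
T_j(y^2)\le z(G_2-G_1)\le C_y\,\dtv(\nu_J,\nu_{J_*}).
\nonumber
\end{equation}
Let $j/t$ tend to a point $\alpha'$ strictly between $\alpha$ and $\alpha_*$. Apply Theorem 1(a), and then let $y\to1$ and $\alpha'\to\alpha$. This gives $\dtv(\nu_J,\nu_{J_*})\ge e^{-tI(\alpha)+o(t)}$. Since $\dtv(\mu,\nu_{J_*})\le e^{-\gamma t+o(t)}$ and $\gamma>I(\alpha)$, the triangle inequality gives the lower bound.

For $\alpha=\alpha_*$ we use the tail produced by a single vertex of high degree, as in \cite{SC,ADK,TY}. Fix $\theta>2$. The event $N=\lceil\theta t\rceil$ has probability $\exp(-t(\theta\log\theta-\theta+1)+o(t))$. Let $G_{sc}$ be the semicircle resolvent. Conditionally on this event, Eq.~(\ref{rde}) and the law of large numbers give $g(z)\to1/(z-\theta G_{sc}(z))$ for each nonreal $z$.

The limit is the resolvent of a probability measure with an atom at $\theta/\sqrt{\theta-1}>2$. Therefore $\mu$ gives to a small fixed neighborhood of this point a mass at least a constant times the probability of the event. The measure $\nu_J$ gives it no mass. As $\theta\to2$ the exponent tends to $\gamma$, ending the proof.

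\vspace{2mm}
{\bf Corollary 1.} {\it As $t\to\infty$,
\begin{equation}
\inf\{\dtv(\mu,\nu_J):\ J\ge1,\ \nu_J\text{ exists}\}=(e/4)^{t+o(t)} .
\nonumber
\end{equation}
A sequence of orders attains this rate if and only if $J/t\to1-\log2$.}
\vspace{2mm}

By Theorem 3 every limit point of $J/t$ lies in $[0,\alpha_c]$. Theorem 4 applies along subsequences, and $I$ attains its maximum $\gamma=\log(4/e)$ only at $\alpha_*$.

\vspace{2mm}
We finally return to the $\frac1s$-expansion itself. Continue $z^{-1}\psi_i(1/(z\sqrt t),t)$ from infinity to $\lambda+i0$ along the vertical line, and let $-\pi\rho_i(\lambda)$ be its imaginary part. Thus $\rho_0$ is the EM density, and $\rho_i$ is the correction of order $s^{-i}$.

\vspace{2mm}
{\bf Corollary 2.} {\it Fix $\epsilon>0$. Uniformly over the Borel sets $E\subset[-2+\epsilon,2-\epsilon]$,}
\begin{equation}
\Big|\mu(E)-\int_E\sum_{i<J_*}\rho_i\,d\lambda\Big|\le(e/4)^{t+o(t)} .
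\nonumber
\end{equation}

Fix $0<\Gamma<\gamma$, let $|\sigma|\le e^{\Gamma/\alpha_*}$, and put $B^\sigma=\sum_{j\le J_*}\sigma^{j-1}T_j-w$. We claim that $B^\sigma=o(1)$ uniformly on some disc $|w|\le1+c$.

One has $T_1-w=w^2/(t-w)$. For $2\le j\le t/16$, Lemma 2 and $n\ge2j$ give $T_j(2)\le2(256j/t)^j$. This controls the terms with $j\le\alpha_1t$, for a small constant $\alpha_1$. The other terms are exponentially small for small $c$, by Theorem 1(a) and the concavity bound $I(\alpha)\ge\gamma\alpha/\alpha_*$ on $[0,\alpha_*]$.

Let $|\re z|\le2-\epsilon$ and $\im z\ge0$. By Rouch\'e's theorem the equation $zy=1+y^2+B^\sigma(y^2)$ has a unique root near $G_{sc}(z)$. This root is bounded, and analytic in $z$ and $\sigma$. By Eq.~(\ref{flow}) its first $J_*$ coefficients in $\sigma$ are the functions defining the $\rho_i$. Its value at $\sigma=1$ is $G_{\nu_{J_*}}(z)$. By Cauchy's estimate $\sum_{i<J_*}\rho_i$ differs from the density of $\nu_{J_*}$ by $O(e^{-\Gamma t})$. The corollary follows from Theorem 4, letting $\Gamma\to\gamma$.

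\section{Conclusion}

For large average degree, adding irreducible partitions with more blocks improves the exponential rate of the approximation only up to $(1-\log2)t$ blocks. At that order an algebraic density agrees with the spectral distribution within $(e/4)^{t+o(t)}$ on every Borel set. In particular the singular part of the spectral distribution has at most this mass.

An error of this size comes from the vertices of degree just above $2t$, and higher orders do not remove it. They increase the error until $\alpha_ct$ blocks, and beyond that they do not define a probability distribution.

Some questions remain open.

(i) To find the corresponding thresholds on bipartite ER graphs with unequal average degrees, and for the Laplacian models of \cite{pernici}.

(ii) To determine the factor $e^{o(t)}$ in Corollary 1.

(iii) To find the best accuracy of the $\frac1s$-expansion near a fixed point inside the band, where Corollary 2 gives only an upper bound.

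\section{Appendix A: The equations at low orders}

The formulas of \cite{pernici} give
\begin{equation}
a_{(2)}(x)=\frac{2x^8}{(1-2x^2)(1-x^2)^3}=2x^8+10x^{10}+32x^{12}+\cdots .
\nonumber
\end{equation}
So the first approximation after the EM one is given by
\begin{equation}
zy=1+\frac{ty^2}{t-y^2}+\frac{2t^2y^8}{(t-2y^2)(t-y^2)^3}.
\nonumber
\end{equation}

Let us check Eq.~(\ref{taylor}) for $n=4$. Both $X_1^*$ and $X_2^*$ equal $w^2/t+O(w^3)$. Modulo $w^5$, Eq.~(\ref{phik}) then gives
\begin{equation}
\phi_2=\frac{w^2}t+\frac{2w^4}{t^2},\qquad\phi_3=\frac{w^3}{t^2}-\frac{3w^4}{t^2},\qquad\phi_4=\frac{w^4}{t^3}+\frac{3w^4}{t^2}.
\nonumber
\end{equation}
Their sum is $X_1^*$, so $t^2\kappa_2=t^3\kappa_3=t$ and $t^4\kappa_4=2t^2+t$. This agrees with the enumeration of the irreducible partitions in \cite{pernici}.

\end{document}
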